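\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Guessing Games on Graphs without Short Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guessing number of an undirected graph $G$ on $n$ vertices satisfies $\gn(G)\ge n-\kappa_f(G)$, where $\kappa_f(G)$ is the fractional clique cover number. Cameron, Dang and Riis showed that the inequality can be strict for triangle-free graphs. The folded cubes, which generalise one of their examples, show that it can be strict when the shortest odd cycle has length $\log_2 2n$. We prove that this length is best possible up to a power: if $G$ has no odd cycle shorter than $1600(\log_2 2n)^{\log_2 6}$, then $\gn(G)=n-\kappa_f(G)$ exactly. Here $\log_2 6<2.59$, and the strategies need not be linear. Consequently the smallest graph of odd girth at least $g$ which beats the fractional clique cover bound has $\exp(g^{\Theta(1)})$ vertices. Within a proper minor-closed class, equality holds once the odd girth exceeds a constant depending only on the class.
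\end{abstract}

\section{Introduction}

Guessing games were introduced by Riis \cite{Riis} as a way of studying network coding. On an undirected graph $G$ with $n$ vertices there is one standard way to play, the fractional clique cover strategy of Christofides and Markstr\"om \cite{CM}, who conjectured that it is always optimal:
\begin{equation}\label{Eq:Formula}
\gn(G)=n-\kappa_f(G).
\end{equation}
Baber, Christofides, Dang, Riis and Vaughan \cite{Baber} disproved this. Cameron, Dang and Riis \cite{CDR} then showed that forbidding triangles does not rescue the formula. For a triangle-free graph its right-hand side is at most $n/2$, whereas the Clebsch graph, the Higman--Sims graph and three other strongly regular graphs have larger guessing number.

Since \eqref{Eq:Formula} is true for bipartite graphs, every counterexample contains an odd cycle. We ask how far the result of \cite{CDR} can be taken: how long can the shortest odd cycle in a counterexample on $n$ vertices be? This length is called the \emph{odd girth}.

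Several constructions are known. Triangle-free counterexamples also follow from work on low-rank matrices \cite{CPR}, index coding \cite{BKL} and storage codes \cite{BSY,HX}. Golovnev and Haviv \cite{GH} constructed graphs which avoid odd cycles up to any fixed length and have guessing number $n-o(n)$. Barg and Z\'emor \cite{BZ}, using a rank computation of Couvreur, Delfosse and Z\'emor \cite{CDZ}, placed the Clebsch graph in an infinite family of counterexamples, the folded cubes, whose odd girth is $\log_2 2n$.

Less is known in the other direction. Formula \eqref{Eq:Formula} has been verified for perfect graphs, odd cycles and their complements \cite{CM}, and for further special families \cite{BKL,MMV}. A graph of large odd girth becomes bipartite after a small proportion of its vertices is deleted \cite{GKL}, but this gives \eqref{Eq:Formula} only with an error term. Nor can the question be settled by mapping the graph to an odd cycle, since there are $4$-chromatic graphs with odd girth of order $\sqrt n$ \cite{Gallai}. We know of no earlier theorem which derives \eqref{Eq:Formula} for non-bipartite graphs from the odd girth alone.

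We show that \eqref{Eq:Formula} holds whenever the odd girth is at least $1600(\log_2 2n)^{\log_2 6}$. Thus the largest odd girth of a counterexample on $n$ vertices lies between $\log_2 n-O(1)$ and $O((\log n)^{2.59})$. We do not determine the exact exponent.

The proof starts from a strategy which beats the bound and moves it through a sequence of auxiliary graphs, keeping its advantage, until it reaches the empty graph. Each move uses conditionally independent copies of random variables, the device behind the non-Shannon inequality of Zhang and Yeung \cite{ZY}. The moves are scheduled along a balanced binary tree. This last idea was suggested by Gromov's construction of tori of codimension one with polynomially bounded curvature (see \cite{Gromov}), although no result from geometry is needed.

Section \ref{Sec:Definitions} fixes notation and turns the problem into an entropy inequality. Section \ref{Sec:Operations} describes the two moves. In Section \ref{Sec:Alternating} we combine them to obtain a geometric condition under which the inequality holds. The results on odd girth are stated and proved in Section \ref{Sec:Main}.

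\section{Definitions}\label{Sec:Definitions}

Graphs are finite, simple and undirected, and we allow the empty graph. We write $\Gamma(v)$ for the neighbourhood of a vertex $v$, and $\Gamma(S)=\bigcup_{v\in S}\Gamma(v)$. The subgraph induced on $S$ is $G[S]$. A bipartite graph has infinite odd girth. Logarithms are to base $2$ unless another base is shown.

In the guessing game $(G,s)$ each vertex receives a value from an alphabet of size $s\ge2$. A \emph{strategy} gives each vertex a function with which to guess its own value from the values of its neighbours. An assignment is \emph{winning} if all the guesses are correct. The number $\gn(G,s)$ is the logarithm to base $s$ of the largest possible number of winning assignments, and the \emph{guessing number} is $\gn(G)=\lim_{s\to\infty}\gn(G,s)$. The \emph{fractional clique cover number} $\kappa_f(G)$ is the least total weight of a non-negative weighting of the cliques in which the cliques through each vertex have total weight at least $1$. By \cite{CM}, the limit exists and
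\begin{equation}\label{Eq:Lower}
\gn(G)\ge |V(G)|-\kappa_f(G).
\end{equation}

All random variables below take finitely many values. We write $H$ for entropy and $I$ for mutual information.

\begin{definition}
A \emph{code} on $G=(V,E)$ is a family $X=(X_v)_{v\in V}$ of jointly distributed random variables in which each $X_v$ is determined by $X_{\Gamma(v)}$. Here $X_S=(X_v)_{v\in S}$. For $S\subseteq V$ put
\[
h(S)=H(X_S),\qquad w(S)=\sum_{v\in S}H(X_v),\qquad d(S)=w(S)-h(S).
\]
The \emph{excess} of $X$ is $\ex(X)=2h(V)-w(V)$. A graph is \emph{exceptional} if it carries a code of positive excess.
\end{definition}

For example, a random bit written on both ends of an edge has excess $0$. Three random bits with sum zero, written on a triangle, have excess $1$. The empty graph is not exceptional.

For disjoint sets $S$ and $T$ we have
\begin{equation}\label{Eq:Super}
d(S\cup T)=d(S)+d(T)+I(X_S;X_T).
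\end{equation}
In particular $d$ is non-negative, monotone and superadditive.

\begin{lemma}\label{Lem:Excess}
Let $G$ be a triangle-free graph on $n$ vertices, and let $Z$ be a set of vertices such that $G-Z$ is not exceptional. Then $\gn(G)\le n-\kappa_f(G)+|Z|$.
\end{lemma}

\begin{proof}
The cliques of $G$ are its vertices and edges. By linear programming duality, $n-\kappa_f(G)$ is therefore the minimum of $\sum_v y_v$ over all $y\in[0,1]^V$ with $y_u+y_v\ge1$ for every edge $uv$. This minimum is attained with every $y_v\in\{0,\frac12,1\}$ \cite{NT}. Let $V_0,V_{1/2},V_1$ be the corresponding sets of vertices.

Take an optimal strategy for $(G,s)$ and let $X$ be a uniformly random winning assignment. Then $X$ is a code and $H(X)=\gn(G,s)\log s$. Condition on any value of $X_{V_1\cup Z}$. The variables outside $Z$ now form a code on $G-Z$, and those outside $V_{1/2}$ are constant, since $\Gamma(V_0)\subseteq V_1$. This code has excess at most $0$, so its entropy is at most $\frac12|V_{1/2}|\log s$. Hence
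\[
\gn(G,s)\le |V_1|+|Z|+\tfrac12|V_{1/2}|=n-\kappa_f(G)+|Z|.\qedhere
\]
\end{proof}

\section{Folding and twisting a code}\label{Sec:Operations}

We use the following standard construction. Suppose that $(Y,Z)$ is a pair of random variables, and that some family of random variables includes a tuple $Z'$ distributed as $Z$. We may adjoin a variable $Y'$ such that $(Y',Z')$ is distributed as $(Y,Z)$, and $Y'$ is conditionally independent of the family given $Z'$. We call $Y'$ a \emph{copy of $Y$ over $Z'$}. Adjoining it increases the entropy of the family by exactly $H(Y\mid Z)$.

The first operation removes a bipartite part of the graph and joins two copies of what is left. Let $A$ be an independent set in $G=(V,E)$, and put
\[
B=\{v\notin A:\Gamma(v)\subseteq A\},\quad U=V\setminus(A\cup B),\quad A_0=A\cap\Gamma(U),\quad B_0=B\cap\Gamma(A_0).
\]
The \emph{fold of $G$ along $A$} has vertex set $(U\cup B_0)\times\{\pm1\}$, and its edges are of two kinds:
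\begin{itemize}
\item \emph{straight} edges $(u,i)(v,i)$, where $uv$ is an edge of $G[U]$;
\item \emph{bent} edges $(u,1)(v,-1)$, where $u$ and $v$ (possibly equal) have a common neighbour in $A_0$.
\end{itemize}

\begin{lemma}\label{Lem:Fold}
If $X$ is a code on $G$, then the fold of $G$ along $A$ carries a code $X'$ with
\[
\ex(X')\ge 2\bigl(\ex(X)+d(A)+d(B\setminus B_0)\bigr).
\]
\end{lemma}

\begin{proof}
Put $C=A_0\cup B_0$. Let $X^{1}=X$, and let $X^{-1}$ be a copy of $X$ over $X_C$, so that the two agree on $C$. Give the vertex $(v,i)$ the variable $X^i_v$.

We check that this is a code. If $v\in B_0$, then $(v,1)$ and $(v,-1)$ are adjacent and hold the same value. If $v\in U$, then $\Gamma(v)\subseteq U\cup A_0$. The vertex $(v,i)$ sees $X^i_u$ for every $u\in\Gamma(v)\cap U$. For $a\in\Gamma(v)\cap A_0$ we have $\Gamma(a)\subseteq U\cup B_0$, so $(v,i)$ sees $X^{-i}_{\Gamma(a)}$ along bent edges, and can compute $X^{-i}_a=X^i_a$. It can therefore compute $X^i_v$.

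The new variables determine $X_C$, so $H(X')=2h(U\cup C)-h(C)$. As $X_A$ is determined by $X_{U\cup B}$,
\[
h(V)\le h(U\cup C)+h(B\setminus B_0).
\]
As $X_B$ is determined by $X_A$, submodularity gives
\[
h(V)+h(C)\le h(U\cup C)+h(A\cup B)=h(U\cup C)+h(A).
\]
Adding these, we get $H(X')\ge 2h(V)-h(A)-h(B\setminus B_0)$. The entropies of the individual new variables add up to $2\bigl(w(V)-w(A)-w(B\setminus B_0)\bigr)$, and the result follows.
\end{proof}

The second operation passes to a double cover. Let $W^+$ and $W^-$ be disjoint sets of vertices. The \emph{twist of $G$ along $(W^+,W^-)$} has vertex set $V\times\{\pm1\}$. An edge $uv$ between $W^+$ and $W^-$ gives the two edges $(u,i)(v,-i)$, and every other edge $uv$ gives the two edges $(u,i)(v,i)$.

\begin{lemma}\label{Lem:Twist}
Let $X$ be a code on $G$. Suppose that $M$ contains both ends of every edge between $W^+$ and $W^-$, and that every vertex at distance at most $2$ from $M$ lies in $W^+\cup W^-$. Put $P=W^+\setminus M$ and $Q=W^-\setminus M$. Then the twist of $G$ carries a code $X'$ with
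\[
\ex(X')\ge2\ex(X)-4I(X_P;X_Q),
\]
whose restriction to $(V\setminus M)\times\{i\}$ is distributed as $X_{V\setminus M}$ for each $i$.
\end{lemma}

\begin{proof}
We begin as in the entropy proof of Sidorenko's inequality for the $4$-cycle (compare \cite{KR}). Let $(\xi^1,\zeta^1)$ be distributed as $(X_P,X_Q)$. Adjoin a copy $\zeta^{-1}$ of $\zeta^1$ over $\xi^1$, and then a copy $\xi^{-1}$ of $\xi^1$ over $(\zeta^1,\zeta^{-1})$. All four pairs $(\xi^i,\zeta^j)$ are distributed as $(X_P,X_Q)$, and
\[
H(\xi^1,\xi^{-1},\zeta^1,\zeta^{-1})=2\bigl(2h(P\cup Q)-h(P)\bigr)-H(\zeta^1,\zeta^{-1})\ge 2h(P\cup Q)-2I(X_P;X_Q).
\]
For each $i$, adjoin a copy $Y^i$ of $X_{V\setminus M}$ over $(\xi^i,\zeta^i)$ and a copy $Z^i$ of $X_{W^+\cup W^-}$ over $(\xi^i,\zeta^{-i})$. Define
\[
X'_{(v,i)}=\begin{cases}Y^i_v&\text{if }v\notin M,\\ Z^i_v&\text{if }v\in W^+,\\ Z^{-i}_v&\text{if }v\in W^-.\end{cases}
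\]
The cases overlap on $P$ and $Q$, where they agree.

If $\{v\}\cup\Gamma(v)$ misses $M$, then $(v,i)$ and its neighbours all take their values from $Y^i$. Otherwise $\{v\}\cup\Gamma(v)\subseteq W^+\cup W^-$. They then all take their values from $Z^i$ if $v\in W^+$, and from $Z^{-i}$ if $v\in W^-$. So $X'$ is a code. Its entropy satisfies
\begin{align*}
H(X')&\ge 2h(P\cup Q)-2I(X_P;X_Q)+2H(X_{V\setminus M}\mid X_{P\cup Q})+2H(X_M\mid X_{P\cup Q})\\
&\ge 2h(V)-2I(X_P;X_Q),
\end{align*}
and the entropies of its individual variables add up to $2w(V)$.
\end{proof}

\section{Upper bounds using alternating maps}\label{Sec:Alternating}

A graph is bipartite if and only if it has a nowhere zero function $\psi$ with $\psi(u)+\psi(v)=0$ on every edge. We now relax this condition. Given a map $\psi$ from $V(G)$ to a normed space, its \emph{stretch} on the edge $uv$ is $\|\psi(u)+\psi(v)\|$. For $\lambda>0$, we call $\psi$ \emph{$\lambda$-alternating} if all its stretches are at most $\lambda$. Unless we say otherwise, $\R^k$ has the maximum norm.

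Our aim is to show that an alternating map on an exceptional graph must come close to the origin. We shall do this by cutting away the vertices where the map is large, and we need some notation to record how the resulting graph lies over the original one.

\begin{definition}
A \emph{projection} from $G'$ to $G$ consists of maps $\pi:V(G')\to V(G)$ and $\varepsilon:V(G')\to\{\pm1\}$ such that every edge $uv$ of $G'$ is of one of two kinds:
\begin{itemize}
\item \emph{straight:} $\varepsilon(u)=\varepsilon(v)$, and $\pi(u)\pi(v)$ is an edge of $G$;
\item \emph{bent:} $\varepsilon(u)\ne\varepsilon(v)$, and $\pi(u)$ and $\pi(v)$ have a common neighbour in $G$.
\end{itemize}
The \emph{pullback} of a map $\psi$ on $V(G)$ is $\psi^*(v)=\varepsilon(v)\psi(\pi(v))$.
\end{definition}

The map $\pi$ need not be onto. For example, the fold of $G$ along $A$ projects to $G[U\cup A_0\cup B_0]$, with $\pi(v,i)=v$ and $\varepsilon(v,i)=i$.

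On a straight edge, $\psi^*$ has the same stretch as $\psi$ has on the image of that edge. If $\psi$ is $\lambda$-alternating, then $\psi^*$ is $2\lambda$-alternating, by the triangle inequality. Suppose that $G''\to G'$ and $G'\to G$ are projections and that the latter has no bent edges. Composing the maps and multiplying the signs then gives a projection $G''\to G$, with the same bent edges as $G''\to G'$.

\begin{definition}\label{Def:Reduction}
An \emph{$(R,\rho)$-reduction} of $(G,\psi)$ consists of an exceptional graph $G'$, a projection from $G'$ to $G[\{v:\|\psi(v)\|<R\}]$, and a function $\varphi:V(G')\to\R$ such that
\begin{itemize}
\item[\rm(a)] on every straight edge, the stretch of $\varphi$ is at most that of $\psi^*$;
\item[\rm(b)] on every bent edge $uv$, we have $\varphi(u)=-\varphi(v)$ and $|\varphi(u)|\ge\rho$.
\end{itemize}
\end{definition}

If $\psi$ is $\lambda$-alternating, then so is $\varphi$. The point of the definition is that the bent edges are confined to the region where a single real function is large, so they can be cut away in their turn. The main step is the case of two coordinates.

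\begin{lemma}\label{Lem:Two}
Let $G$ be exceptional, let $\psi:V(G)\to\R^2$ be $\lambda$-alternating, and let $R\ge66\lambda$. Then $(G,\psi)$ has an $(R,R/3-22\lambda)$-reduction.
\end{lemma}

\begin{proof}
By scaling we may take $\lambda=1$. The linear map $(x,y)\mapsto\frac12(x+y,x-y)$ turns the maximum norm into the norm $\|(a,b)\|=|a|+|b|$, which we use throughout this proof. Put
\[
c=R/3\ge22,\qquad p=(c,0),\qquad q=(0,c).
\]
Let $X$ be a code on $G$ with positive excess. We shall make holes at $\pm p$ and $\pm q$, pass to a double cover branched at $\pm p$, and then fold away the outer part of the cover. The holes at $\pm q$ serve to recover the excess lost in the twist.

\medskip\noindent\emph{Step 1: the first fold.}
Let $A$ be the set of vertices $v$ for which $\psi(v)$ is within distance $13$ of $p$ or of $q$. It is independent, since $\|2p\|=\|p+q\|=\|2q\|=2c>27$. Let $G_1$ be the fold along $A$. By Lemma \ref{Lem:Fold} it carries a code $X_1$ with $\ex(X_1)>0$.

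Let $D(v)$ be the distance from $\psi(v)$ to $\{\pm p,\pm q\}$. Along an edge of $G$ it changes by at most $1$. If $D(v)\le12$, then $v\in A$ or $\Gamma(v)\subseteq A$. Hence $D>12$ on $U$ and $D>10$ on $B_0$.

From now on $\psi=(a,b)$ denotes the pullback to $G_1$, which is $2$-alternating, and $D$ is defined from it in the same way. Then
\begin{equation}\label{Eq:Holes}
D>10\text{ at all vertices of }G_1,\qquad D\le14\text{ at the ends of its bent edges}.
\end{equation}

\medskip\noindent\emph{Step 2: the twist.}
Consider the following sets of vertices of $G_1$:
\[
S=\{v:|a(v)|\ge c,\ |b(v)|\le8\},\qquad T=\{v:|b(v)|\ge c,\ |a(v)|\le8\}.
\]
Split $S$ into $S_1,S_{-1}$ by the sign of $a$, and $T$ into $T_1,T_{-1}$ by the sign of $b$. So far the two coordinates have played the same role. We may therefore assume that, for the code $X_1$,
\begin{equation}\label{Eq:Choice}
d(S_1)+d(S_{-1})\le d(T_1)+d(T_{-1})=:\delta .
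\end{equation}
Choose signs $\eta(v)\in\{\pm1\}$ with $\eta(v)b(v)\ge0$ for all vertices $v$ of $G_1$. We record two facts about an edge $uv$ of $G_1$.
\begin{itemize}
\item[(i)] If $v\in S$, then $|a(v)|>c+2$ by \eqref{Eq:Holes}. So $|a(u)|>c$, and $a(u)$ and $a(v)$ have opposite signs.
\item[(ii)] If $\eta(u)=\eta(v)$, then $|b(u)|+|b(v)|\le2$.
\end{itemize}
Put
\[
L^\pm=\{v\in S:\eta(v)\sgn a(v)=\pm1\},\quad W^\pm=\{v\in L^\pm:|b(v)|\le6\},\quad M=\{v\in S:|b(v)|\le2\}.
\]
By (i) and (ii), an edge $uv$ joins $L^+$ to $L^-$ if and only if $\eta(u)=\eta(v)$ and $|a|\ge c$ at one of its ends. Both ends then lie in $M$. By (i), every vertex at distance at most $2$ from $M$ lies in $W^+\cup W^-$. So Lemma \ref{Lem:Twist} applies. Let $G_2$ be the twist, and $X_2$ the code on it.

Every neighbour of a vertex $v\in P=W^+\setminus M$ lies in $L^+$, and its first coordinate has sign opposite to that of $a(v)$. Hence, for either sign $\tau$, the variables of $X_1$ on $P$ are determined by those on $L^+\cap S_\tau$. Likewise the variables on $Q=W^-\setminus M$ are determined by those on $L^-\cap S_\tau$. By \eqref{Eq:Super}, the mutual information between the variables on $P$ and those on $Q$ is at most $d(S_\tau)$. This holds for both signs, so by \eqref{Eq:Choice} it is at most $\delta/2$. Thus
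\begin{equation}\label{Eq:Cost}
\ex(X_2)\ge2\ex(X_1)-2\delta.
\end{equation}

\medskip\noindent\emph{Step 3: a real function on the twist.}
For $\sigma=\pm1$ define $f_\sigma:\R^2\to\R$ by
\[
f_\sigma(z)=\sigma\bigl(\|z+\sigma p\|-c\bigr).
\]
These two functions are $1$-Lipschitz, agree on the segment $[-p,p]$, and satisfy $f_\sigma(z)=-f_{-\sigma}(-z)$. For a vertex $(v,i)$ of $G_2$ put
\[
\theta(v,i)=f_{i\eta(v)}(\psi(v)).
\]
We claim that every edge $(u,i)(v,j)$ of $G_2$ satisfies
\begin{equation}\label{Eq:Theta}
|\theta(u,i)+\theta(v,j)|\le\|\psi(u)+\psi(v)\|.
\end{equation}
Write $\sigma=i\eta(u)$ and $\sigma'=j\eta(v)$, so that the left-hand side is $|f_\sigma(\psi(u))-f_{-\sigma'}(-\psi(v))|$. If $\sigma'=-\sigma$, the claim is the Lipschitz property. By our description of the edges between $L^+$ and $L^-$, the case $\sigma'=\sigma$ occurs only when $\eta(u)=\eta(v)$ and $|a(u)|,|a(v)|<c$. The segment from $\psi(u)$ to $-\psi(v)$ then contains a point $z$ of $[-p,p]$. As $f_\sigma(z)=f_{-\sigma}(z)$, the left-hand side is at most
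\[
\|\psi(u)-z\|+\|z+\psi(v)\|=\|\psi(u)+\psi(v)\|.
\]
This proves \eqref{Eq:Theta}. In particular, $\theta$ is $2$-alternating.

Let $F$ be the subgraph of $G_2$ induced by the vertices with $|\theta|<c-14$. We have $|f_\sigma(z)|\ge c$ when $\|z\|\ge3c$, and $|f_\sigma|=c$ at each of $\pm p,\pm q$. So every vertex $(v,i)$ of $F$ has $\|\psi(v)\|<R$ and $D(v)>14$. Forget $i$ and apply the projection of the first fold. By \eqref{Eq:Holes}, this gives a projection without bent edges from $F$ to $G[\{\|\psi\|<R\}]$.

\medskip\noindent\emph{Step 4: the second fold.}
The set $A'=\{\theta\ge c-20\}$ is independent in $G_2$, since $2(c-20)>2$. Let $G_3$ be the fold of $G_2$ along $A'$, with associated sets $B',U',A'_0,B'_0$. Every vertex with $\theta\le-(c-18)$ lies in $B'$. We obtain in turn
\begin{gather}
-(c-18)<\theta<c-20\ \text{ on }U',\qquad c-20\le\theta<c-16\ \text{ on }A'_0,\notag\\
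-(c-14)<\theta\le-(c-22)\ \text{ on }\Gamma(A'_0).\label{Eq:Rim}
\end{gather}
Hence $U'\cup A'_0\cup B'_0\subseteq V(F)$. So $G_3$ projects to $F$, and by composition to $G[\{\|\psi\|<R\}]$.

Let $\varphi$ be the pullback of $\theta$ to $G_3$, truncated to the interval $[-(c-22),c-22]$. Truncation is odd and $1$-Lipschitz, so it increases no stretch. Condition (a) of Definition \ref{Def:Reduction} now follows from \eqref{Eq:Theta}, and condition (b), with $\rho=c-22$, follows from \eqref{Eq:Rim}.

It remains to show that $G_3$ is exceptional. For $v\in T_\tau$ we have $\eta(v)=\tau$ and
\[
i\tau\,\theta(v,i)=|a(v)+i\tau c|+|b(v)|-c\ge c-8.
\]
So $T_\tau\times\{\tau\}\subseteq A'$ and $T_\tau\times\{-\tau\}\subseteq B'\setminus B'_0$ for both signs $\tau$. Since $T$ misses $M$, the code $X_2$ on $T_\tau\times\{i\}$ is distributed as $X_1$ on $T_\tau$. By \eqref{Eq:Super}, the code $X_2$ has $d(A')\ge\delta$ and $d(B'\setminus B'_0)\ge\delta$. Lemma \ref{Lem:Fold} and \eqref{Eq:Cost} give a code on $G_3$ with excess at least
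\[
2\bigl(\ex(X_2)+2\delta\bigr)\ge4\ex(X_1)>0.\qedhere
\]
\end{proof}

Each use of the lemma costs a factor of $3$. Treating $k$ coordinates one after another would cost a factor exponential in $k$, so we split them into halves instead.

\begin{proposition}\label{Prop:Many}
Let $G$ be exceptional, let $j\ge1$, and let $\psi:V(G)\to\R^{2^j}$ be $\lambda$-alternating. If $R\ge132\cdot3^j\lambda$, then $(G,\psi)$ has an $(R,R/3^j-132\lambda)$-reduction.
\end{proposition}

\begin{proof}
We use induction on $j$. The case $j=1$ follows from Lemma \ref{Lem:Two}. For $j>1$ write $\psi=(\psi_1,\psi_2)$, with $2^{j-1}$ coordinates in each half, and put
\[
R'=R/3^{j-1}-264\lambda\ge132\lambda .
\]
By induction, $(G,\psi_1)$ has an $(R,R')$-reduction $(G_1,\varphi_1)$. The pullback $\psi_2^*$ to $G_1$ is $2\lambda$-alternating, and $R\ge132\cdot3^{j-1}\cdot2\lambda$. So, by induction again, $(G_1,\psi_2^*)$ has an $(R,R')$-reduction $(G_2,\varphi_2)$.

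The function $\varphi_1$ is $\lambda$-alternating and $\varphi_2$ is $2\lambda$-alternating. Hence $\chi=(\varphi_1^*,\varphi_2)$ is a $2\lambda$-alternating map from $V(G_2)$ to $\R^2$. Lemma \ref{Lem:Two} gives an $(R',\rho)$-reduction $(G_3,\varphi)$ of $(G_2,\chi)$, where
\[
\rho=R'/3-44\lambda=R/3^j-132\lambda .
\]
Thus $G_3$ projects to $F=G_2[\{\|\chi\|<R'\}]$.

By condition (b) for $\varphi_2$, every edge of $F$ is straight over $G_1$. By condition (b) for $\varphi_1$, its image in $G_1$ is straight over $G$. So $F$ projects to $G$ without bent edges. The image lies in $\{\|\psi_1\|<R\}$ by the first reduction, and in $\{\|\psi_2\|<R\}$ by the second. By condition (a) for these two reductions, the stretch of $\chi$ on an edge of $F$ is at most the stretch of $\psi$ on its image. Therefore the composite projection $G_3\to F\to G[\{\|\psi\|<R\}]$, together with $\varphi$, is an $(R,\rho)$-reduction of $(G,\psi)$.
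\end{proof}

\begin{theorem}\label{Thm:Geometric}
Let $k\ge1$. Suppose that $G$ has a $1$-alternating map $\psi:V(G)\to\R^k$ with $\|\psi(v)\|\ge396\,k^{\log3}$ for every vertex $v$. Then $G$ is not exceptional. That is, every code $X$ on $G$ satisfies
\[
2H(X)\le\sum_{v\in V(G)}H(X_v).
\]
\end{theorem}

\begin{proof}
Let $j$ be the least positive integer with $2^j\ge k$, and pad $\psi$ with zeros to $2^j$ coordinates. Since $2^{j-1}\le k$, the number $R=132\cdot3^j$ is at most $396\,k^{\log 3}$. If $G$ were exceptional, Proposition \ref{Prop:Many} would give an exceptional graph with a projection to $G[\{\|\psi\|<R\}]$, which is empty. Only the empty graph has such a projection, and it is not exceptional.
\end{proof}

\section{Graphs with large odd girth}\label{Sec:Main}

To apply Theorem \ref{Thm:Geometric} we need alternating maps with few coordinates. Let $R$ be a positive integer. An \emph{$(R,r)$-family} in $G$ is a family of non-empty sets of vertices, each contained in a ball of radius $r$, such that distinct members are at distance greater than $2R$.

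\begin{lemma}\label{Lem:Map}
Suppose that $G$ has odd girth greater than $2(r+R)+1$, where $R\ge396\,k^{\log3}$ is an integer. If $k$ $(R,r)$-families together cover $V(G)\setminus Z$, then $G-Z$ is not exceptional.
\end{lemma}

\begin{proof}
Let $C$ be a member of one of the families, contained in the ball of radius $r$ about a vertex $v_C$. Define
\[
\psi_C(u)=(-1)^{\dist(u,v_C)}\bigl(R-\dist(u,C)\bigr)\quad\text{if }\dist(u,C)\le R,
\]
and $\psi_C(u)=0$ otherwise. If $\psi_C$ is non-zero at an end of an edge, then both ends are within distance $R$ of $C$, and hence within distance $r+R$ of $v_C$. Their distances from $v_C$ differ by exactly $1$, as otherwise there would be an odd closed walk of length at most $2(r+R)+1$. So $\psi_C$ is $1$-alternating.

Let $\psi_i$ be the sum of the functions $\psi_C$ over the $i$th family. For any edge, at most one term of this sum is non-zero at an end of the edge. Hence $\psi=(\psi_1,\dots,\psi_k)$ is $1$-alternating. It has norm $R$ at every vertex outside $Z$, so Theorem \ref{Thm:Geometric} applies to $G-Z$.
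\end{proof}

The families are supplied by the usual ball-growing argument (see \cite{LS}), which we include for completeness.

\begin{lemma}\label{Lem:Balls}
Let $R$ and $k$ be positive integers. Every graph on $n\ge1$ vertices has $k$ $(R,2R\log n)$-families which together cover all but at most $n/2^k$ vertices.
\end{lemma}

\begin{proof}
It suffices to cover at least half of any given set $W$ by one family. Choose $v\in W$, and let $C_m$ be the set of vertices of $W$ within distance $2Rm$ of $v$. Take the least $m\ge0$ with $|C_{m+1}|\le2|C_m|$. Then $2^m\le|C_m|\le n$. Put $C_m$ in the family, delete $C_{m+1}$ from $W$, and repeat until $W$ is empty, always measuring distances in the whole graph. All later members are at distance greater than $2R$ from $C_m$, and at each step at least half of the deleted vertices are covered.
\end{proof}

\begin{theorem}\label{Thm:Main}
Let $G$ be a graph on $n\ge1$ vertices, and let $k$ be a positive integer. If $G$ has odd girth at least $1600\,k^{\log3}\log2n$, then
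\[
n-\kappa_f(G)\le\gn(G)\le n-\kappa_f(G)+\lfloor n/2^k\rfloor.
\]
In particular, if $G$ has odd girth at least $1600(\log2n)^{\log6}$, then $\gn(G)=n-\kappa_f(G)$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{Eq:Lower}. Put $R=\lceil396\,k^{\log3}\rceil\le400\,k^{\log3}$ and $r=2R\log n$. The odd girth is at least $4R\log2n>2(r+R)+1$, and in particular $G$ is triangle-free. By Lemmas \ref{Lem:Balls} and \ref{Lem:Map}, there is a set $Z$ of at most $\lfloor n/2^k\rfloor$ vertices such that $G-Z$ is not exceptional. Lemma \ref{Lem:Excess} gives the upper bound. For the last assertion take $k=\lfloor\log2n\rfloor$, so that $2^k>n$.
\end{proof}

We compare this with the folded cubes. For odd $g\ge5$, the \emph{folded $g$-cube} has as vertices the $2^{g-1}$ vectors in $\{\pm1\}^g$ whose entries have product $1$. Two vectors are adjacent when they agree in exactly one place. For $g=5$ this is the Clebsch graph. A step along an edge negates the whole vector and then changes one entry back. In an odd closed walk every entry must be changed back an odd number of times, so the odd girth is $g$.

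By \cite[Proposition 4]{BZ}, the sum of the adjacency matrix of this graph and the identity has nullity $2^{g-2}+2^{(g-3)/2}$ over $\F_2$. The corresponding linear strategy shows that the guessing number exceeds half the number of vertices, so \eqref{Eq:Formula} fails. Together with Theorem \ref{Thm:Main}, this proves the following.

\begin{corollary}\label{Cor:Order}
For odd $g\ge5$, let $N(g)$ be the least order of a graph $G$ with odd girth at least $g$ and $\gn(G)>|V(G)|-\kappa_f(G)$. Then
\[
2^{(g/1600)^{\beta}-1}<N(g)\le2^{g-1},\qquad\text{where }\beta=\log_62>0.386 .
\]
\end{corollary}

The theorem also applies to the matrices used in \cite{CDR}, and to index coding. A matrix with rows and columns indexed by $V(G)$ \emph{represents} $G$ if it has no zero on the diagonal and vanishes at all pairs of distinct non-adjacent vertices.

\begin{corollary}
Let $G$ have $n\ge1$ vertices and odd girth at least $1600(\log2n)^{\log6}$. Then every matrix which represents $G$ over a finite field has rank at least $\kappa_f(G)\ge n/2$, and the index coding rate of $G$ equals $\kappa_f(G)$.
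\end{corollary}

\begin{proof}
The rank of a representing matrix is at least $n-\gn(G)$ \cite[Section 5]{CDR}, and the index coding rate equals $n-\gn(G)$ \cite[equation (8)]{MMV}.
\end{proof}

The number of vertices entered the proof only through Lemma \ref{Lem:Balls}. Where better covers are available, the dependence on it disappears.

\begin{theorem}
For every proper minor-closed class $\mathcal G$ of graphs there is a constant $g_0$ such that every $G\in\mathcal G$ of odd girth at least $g_0$ satisfies $\gn(G)=|V(G)|-\kappa_f(G)$.
\end{theorem}

\begin{proof}
Bonamy, Bousquet, Esperet, Groenland, Liu, Pirot and Scott \cite{Bonamy} proved that $\mathcal G$ has asymptotic dimension at most $2$. This means that for every $R$ there is an $r$ such that the vertices of each graph in $\mathcal G$ can be covered by three $(R,r)$-families. Take $R=\lceil396\cdot3^{\log3}\rceil$ and $g_0=2(r+R)+2$. Now apply Lemmas \ref{Lem:Map} and \ref{Lem:Excess} with $Z=\emptyset$, together with \eqref{Eq:Lower}.
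\end{proof}

\begin{remark}
The exponent $\log3$ in Theorem \ref{Thm:Geometric} cannot be replaced by any number below $1/2$. Let $k\ge8$ be a power of $2$, put $g=k-1$, and let $K$ consist of $g$ columns of a Hadamard matrix of order $k$. On the folded $g$-cube, which is exceptional, the map $\psi(x)=\frac12Kx$ is $1$-alternating. The squares of the $k$ entries of $Kx$ add up to $kg$, so $\|\psi(x)\|\ge\frac12\sqrt{k-1}$ at every vertex.
\end{remark}

Corollary \ref{Cor:Order} leaves open whether the folded cubes have the right order of growth.

\begin{problem}
Is there a constant $C$ such that every graph $G$ on $n$ vertices with odd girth at least $C\log 2n$ satisfies $\gn(G)=n-\kappa_f(G)$?
\end{problem}

\end{document}
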